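\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain} \newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark} \newtheorem{example}[theorem]{Example}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\title[Strassen's Theorem for Branching Random Walks]{Strassen's Theorem for Branching Random Walks on Finite Sets: Non-Attainment and Domination Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60J80, 60E15, 49Q22}
\keywords{branching random walk, eventual domination, Kesten--Stigum threshold, maximal coupling, Strassen's theorem}

\begin{document}

\begin{abstract}
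Jaffe and Raban proved that Strassen's condition for eventual domination yields couplings that succeed with probability arbitrarily close to one. We ask whether probability one can be reached in their main example, branching random walk. Our two walks start from one particle each, share an offspring law of mean $m>1$ and finite positive variance, and move on a finite set by irreducible aperiodic kernels with a common stationary law. Strassen's condition then always holds, with equality. Yet almost sure domination is possible only if the kernels coincide and the walks can be made to coalesce. For a common kernel whose second eigenvalue has modulus $\theta$, it is possible from all pairs of starting sites exactly when $m\theta^2\le1$.\\
\indent When offspring numbers are bounded and at least two, and $\theta>0$, we find sharp exponents for the worst pair of starting sites. A coupling designed for time $n$ can fail with probability only $\theta^{n+o(n)}$. For couplings that succeed almost surely, the best tail of the domination time is $(\sqrt m\,\theta)^{n+o(n)}$ below the threshold and $n^{-1/2+o(1)}$ at it.
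\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

Let $S$ be a Polish space and let $R\subseteq S\times S$ be a pre-order. Write $R^*$ for the family of \textit{monotone} Borel sets, that is, those $A$ for which $x\in A$ and $(x,y)\in R$ force $y\in A$. Write $\Pi(\mu,\nu)$ for the set of couplings of two Borel probability measures. If $R$ is closed, Strassen's theorem \cite{Strassen} gives the equivalence of two statements:
\begin{itemize}
\item[(i)] Every $A\in R^*$ satisfies $\mu(A)\le\nu(A)$.
\item[(ii)] Some $\pi\in\Pi(\mu,\nu)$ satisfies $\pi(R)=1$.
\end{itemize}
We refer to (i) as \textit{Strassen's condition}, and we call a coupling as in (ii) \textit{exact}.

Relations that describe the long-run behaviour of paths are rarely closed. For eventual equality this causes no harm. The maximal couplings of Griffeath \cite{Griffeath} and Goldstein \cite{Goldstein} give the equivalence of (i) and (ii), and a single such coupling is optimal for all time horizons at once. See \cite{Thorisson} for this theory and \cite{Jaffe} for other equivalence relations.

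The one-sided analogue is \textit{eventual domination}, which relates $x$ to $y$ when $x_n\le y_n$ for all but finitely many $n$. Jaffe and Raban \cite[Theorem~1.1]{JR} showed that every $F_\sigma$ pre-order, and so this one, satisfies
\begin{equation}\label{eq:JR}
\max_{A\in R^*}\bigl(\mu(A)-\nu(A)\bigr)=\inf_{\pi\in\Pi(\mu,\nu)}\bigl(1-\pi(R)\bigr).
\end{equation}
They also showed that the infimum need not be attained. All their counterexamples are copies of one order on an interval. In the Markovian versions the state space is uncountable, and the motion is deterministic after a single random draw. This leaves open whether \eqref{eq:JR} can be improved for the processes that motivate it. Foremost among these is branching random walk \cite[Example~2.1]{JR}, for which related comparisons were developed by Hutchcroft \cite{Hutchcroft}.

\subsection{Problem Statement}

Throughout, $E$ is a finite set with at least two points, and $\lambda$ is a law on $\N=\{0,1,\ldots\}$ with mean $m>1$ and variance in $(0,\infty)$. Let $P$ be an irreducible aperiodic transition matrix on $E$, with stationary law $\rho$. In each generation every particle is replaced by a $\lambda$-distributed number of children, and each child takes one step according to $P$, all independently. The occupation numbers form a Markov chain on $\N^E$. Its law on $S=(\N^E)^{\N}$, when started from one particle at $u$, is denoted by $\mu_{P,u}$.

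Order $\N^E$ site by site, and define the \textit{domination time}
\[
T(x,y):=\inf\{n: x_j\le y_j\text{ for all }j\ge n\}.
\]
From now on $R=\{T<\infty\}$. We also consider the finite-horizon values
\[
\delta_n:=\inf_{\pi\in\Pi(\mu,\nu)}\pi(T>n).
\]
Each $\delta_n$ is given by the dual formula \eqref{eq:JR} for the closed pre-order $\{T\le n\}$. The case of eventual equality suggests two possible improvements of \eqref{eq:JR} for branching random walks:
\begin{itemize}
\item Does Strassen's condition imply that there is an exact coupling?
\item If there is one, can its tail $\pi(T>n)$ be made comparable to $\delta_n$?
\end{itemize}
Both answers are negative, and our aim is to measure the failure precisely. Let $\theta<1$ be the largest modulus of an eigenvalue of $P$ other than $1$, and put
\[
\kappa:=m\theta^2 .
\]

\subsection{Main Results}

Our first theorem concerns attainment.

\begin{theorem}\label{thm:main}
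Let $E$ be finite, and let $\lambda$ have mean $m>1$ and finite positive variance. Let $P,P'$ be irreducible and aperiodic with the same stationary law. For $u,v\in E$ put $\mu=\mu_{P,u}$ and $\nu=\mu_{P',v}$.
\begin{itemize}
\item[(a)] We have $\mu(A)=\nu(A)$ for all $A\in R^*$, and the infimum in \eqref{eq:JR} is zero.
\item[(b)] An exact coupling exists if and only if $P=P'$ and some coupling makes the two paths eventually equal almost surely.
\item[(c)] If $P=P'$, exact couplings exist for all $u,v\in E$ if and only if $\kappa\le1$.
\end{itemize}
\end{theorem}

Thus allowing inequality in place of equality always suffices for success with probability $1-\eps$, but never helps for success with probability one. In particular, Strassen's theorem fails for branching random walks on two sites.

Our second theorem concerns speed. For $\theta>0$ let
\[
a_n:=\Bigl(\sum_{i=0}^n\kappa^{-i}\Bigr)^{-1/2}\asymp
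\begin{cases}(\sqrt m\,\theta)^n&\text{if }\kappa<1,\\ n^{-1/2}&\text{if }\kappa=1,\\ 1&\text{if }\kappa>1.\end{cases}
\]
Call $u,v$ \textit{separated} if $\phi(u)\ne\phi(v)$ for some complex right eigenvector $\phi$ of $P$ whose eigenvalue has modulus $\theta$. Such an eigenvector is not constant, so separated sites exist.

\begin{theorem}\label{thm:rates}
In the setting of Theorem~\ref{thm:main}, suppose that $P=P'$, that $\theta>0$, and that $\lambda$ is supported on a finite subset of $\{2,3,\ldots\}$.
\begin{itemize}
\item[(a)] We have $\delta_n\le\theta^{n+o(n)}$. If $u,v$ are separated, then $\delta_n=\theta^{n+o(n)}$.
\item[(b)] Let $u,v$ be separated, let $\eta>0$, and let $0<b<\theta$. There is $c>0$ such that, for all large $n$ and all $\pi\in\Pi(\mu,\nu)$,
\[
\pi(T=\infty)\le b^n\quad\Longrightarrow\quad \pi(T>n)\ge c\,a_n^{1+\eta}.
\]
\item[(c)] If $\kappa\le1$, there is an exact coupling with $\pi(T>n)\le a_n^{1+o(1)}$.
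\end{itemize}
\end{theorem}

Part (b) applies to every exact coupling, and part (c) shows that its exponent is sharp. Below the threshold, exactness therefore costs a factor $m^{n/2+o(n)}$, the square root of the population size. At the threshold it turns an exponential tail into a polynomial one. The same cost is incurred as soon as the probability of ultimate failure is exponentially smaller than $\delta_n$. In particular, the maximal coupling theorem has no analogue for eventual domination, even where Strassen's theorem holds.

We now describe the mechanism. To first order the configuration at time $n$ is $m^nW\rho$, where $W$ is the Galton--Watson martingale limit. Giving the upper walk a slightly larger value of $W$ produces a surplus of order $m^n$ at every site, at the price of a small chance of failure. In an exact coupling the two limits are ordered and have the same mean, so they coincide. Applying the same reasoning to the second-order term reduces the surplus to $o(m^{n/2})$ (Lemma~\ref{lem:surplus}). A surplus this small is of no use, since the noise of a few generations can erase it.

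The value $\kappa=1$ is the threshold of Kesten and Stigum \cite{KS}. The closest earlier work on coalescence is by Mossel and Peres \cite{MP}, who treat deterministic offspring numbers. They show that the occupation numbers forget the starting site if $\kappa<1$ and remember it if $\kappa>1$, and they settle $\kappa=1$ for Potts and two-state kernels. We borrow two of their ideas: testing against an eigenvector, and smoothing out a discrepancy of size $o(m^{n/2})$. Since we need random offspring numbers and rates, we prove the coalescence estimates that we use. Our main contributions are the rigidity in Theorem~\ref{thm:main}(b) and the exponents in Theorem~\ref{thm:rates}.

Section~\ref{sec:examples} gives examples and Section~\ref{sec:prelim} collects estimates. The couplings are constructed in Section~\ref{sec:positive}, and the obstructions are proved in Section~\ref{sec:negative}. We leave open the cases of infinite $E$ and of infinite variance, as well as the exponents when a particle may have fewer than two children.

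\section{Examples on Two Sites}\label{sec:examples}

Let $E=\{0,1\}$. For $0<s<1$ let $P_s$ change site with probability $s$. Its stationary law is uniform, and $\theta=|1-2s|$.

\begin{example}[different starting sites]
Let each particle have three or five children with equal probability, and take $\mu=\mu_{P_s,0}$ and $\nu=\mu_{P_s,1}$. Strassen's condition holds for all $s$, while an exact coupling exists if and only if $1/4\le s\le3/4$. The three regimes look as follows.
\[
\begin{array}{c|c|c}
s&\delta_n&\text{best tail of an exact coupling}\\ \hline
3/8&4^{-n+o(n)}&2^{-n+o(n)}\\
1/4&2^{-n+o(n)}&n^{-1/2+o(1)}\\
1/8&(3/4)^{n+o(n)}&\text{no exact coupling}
\end{array}
\]
In the middle row, every coupling has $\E T=\infty$.
\end{example}

\begin{example}[different kernels]
Keep the same offspring law, and take $\mu=\mu_{P_s,0}$ and $\nu=\mu_{P_{s'},0}$ with $s\ne s'$. No monotone event distinguishes these laws. Each walk can be made to dominate the other eventually with probability $1-\eps$, but neither can do so with probability one.
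\end{example}

\begin{example}[deterministic offspring]
The assumption of positive variance is needed. If $\lambda$ is a point mass, the two populations always have the same size. Eventual domination is then eventual equality, and a maximal coupling attains the infimum in \eqref{eq:JR}.
\end{example}

\section{Preliminary Estimates}\label{sec:prelim}

Configurations are row vectors, $|\cdot|$ is the $\ell^1$ norm, $e_w$ is one particle at $w$, and $\one$ is the column of ones. Put
\[
M:=mP,\qquad H:=\{d\in\R^E:d\one=0\},\qquad \beta:=\max\{m\theta,\sqrt m\}<m .
\]
The map $d\mapsto dM$ preserves $H$ and has spectral radius $m\theta$ there. We write $Z$ for a walk with kernel $P$, and $X,Y$ for walks with laws $\mu,\nu$. Positive constants $c,C$ may change from line to line. They depend on the model and on fixed parameters such as $p$ and $\eps$, but never on time, on initial configurations, or on a coupling. The results of this section apply equally to $P'$, with its own value of $\theta$.

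\subsection{Fluctuations}

Call $p$ \textit{admissible} if $p=2$, or if $2\le p<\infty$ and $\lambda$ has finite support.

\begin{lemma}\label{lem:moments}
If $Z_0=z$, then
\begin{equation}\label{eq:sup}
\E\sup_n m^{-n}|Z_n-zM^n|\le C\sqrt{|z|}.
\end{equation}
If $|z|=1$, then $m^{-n}Z_n\to W\rho$ almost surely, where $\E W=1$. In that case, for admissible $p$,
\begin{gather}
\|W\|_p\le C,\qquad \bigl\||Z_n|-m^nW\bigr\|_p\le Cm^{n/2},\label{eq:total}\\
\bigl\|Z_n-|Z_n|\rho\bigr\|_p\le C(n+1)^C\beta^n.\label{eq:trans}
\end{gather}
If moreover $P\phi=\zeta\phi$ with $|\zeta|=\theta>0$, then
\begin{equation}\label{eq:eigen}
\|Z_n\phi\|_p\le C(m\theta)^n/a_n .
\end{equation}
\end{lemma}

\begin{proof}
The martingale differences $\xi_j:=Z_j-Z_{j-1}M$ satisfy
\begin{equation}\label{eq:duhamel}
Z_n=zM^n+\sum_{j=1}^n\xi_jM^{n-j}.
\end{equation}
Given the past, $\xi_j$ is a sum of $|Z_{j-1}|$ independent centred vectors. The Marcinkiewicz--Zygmund inequality thus gives $\E|\xi_j|^p\le C\,\E|Z_{j-1}|^{p/2}$. In particular $\|\xi_j\|_2\le C\sqrt{|z|}\,m^{j/2}$. This proves \eqref{eq:sup}, because the supremum is at most $\sum_jm^{-j}|\xi_j|$.

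Let $|z|=1$. By \eqref{eq:duhamel}, the bound $\|\xi_j\|_p\le Cm^{j/2}$ for all $j$ implies $\|Z_n\|_p\le Cm^n$. Induction along $p=2,4,8,\ldots$ therefore gives $\|\xi_j\|_p\le Cm^{j/2}$ for all admissible $p$. Now $m^{-n}|Z_n|=1+\sum_{j\le n}m^{-j}\xi_j\one$ converges almost surely and in $L^p$ to a limit $W$ satisfying \eqref{eq:total}. Next,
\[
Z_n-|Z_n|\rho=(z-\rho)M^n+\sum_{j=1}^n\bigl(\xi_j-(\xi_j\one)\rho\bigr)M^{n-j},
\]
and $M^i$ has norm at most $C(i+1)^C\beta^i$ on $H$. This gives \eqref{eq:trans}, and then $m^{-n}Z_n\to W\rho$ almost surely since $\beta<m$. Finally, Burkholder's and Minkowski's inequalities applied to \eqref{eq:duhamel} give
\[
\|Z_n\phi\|_p^2\le C\sum_{j=0}^nm^j(m\theta)^{2(n-j)}=C(m\theta)^{2n}/a_n^2.\qedhere
\]
\end{proof}

The laws of $|Z_n|$ and $W$ depend only on $\lambda$. We use two classical facts, valid under our assumptions on $\lambda$ \cite[Chapter~I, Sections~6 and~10]{AN}: the event $\{W=0\}$ coincides almost surely with extinction, and $W$ has no atom in $(0,\infty)$.

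\subsection{Smoothing}

Fix $r\ge1$ such that all entries of $P^r$ are positive. Let $L_z^d$ be the law of $Z_r+d$ when $Z_0=z$, and let $L_z:=L_z^0$. Let $g\ge1$ be the greatest common divisor of the differences of elements of the support of $\lambda$. If $k_0$ lies in that support and $|Z_0|=1$, then $|Z_n|\equiv k_0^n\pmod g$ by induction.

For discrete laws we use the total variation distance $\TV$ and the Hellinger distance $h$, where $h(\alpha,\alpha')^2=\sum(\sqrt\alpha-\sqrt{\alpha'})^2$. Recall that $\TV\le h$, that $h^2$ is jointly convex, and that pushing both laws forward by a map does not increase $h$. The next proof extracts a binomial component from a sum, as in \cite{DM}.

\begin{lemma}\label{lem:smooth}
If $z,z'\in\N^E$ satisfy $|z|\equiv|z'|\pmod g$, and $d\in g\Z^E$, then
\[
h(L_z^d,L_{z'})^2\le C\,\frac{|d-(z'-z)M^r|^2+|z'-z|}{1+\min(z\wedge z')},
\]
where the minimum is over sites. In particular,
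\begin{equation}\label{eq:smooth}
\TV(L_z,L_{z'})\le\frac{C|z'-z|}{\sqrt{1+\min(z\wedge z')}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_w$ be the support of $L_{e_w}$. Call $a-a'$ a \textit{move} if $a\ne a'$ lie in the same $S_w$, and let $\Lambda\subseteq\Z^E$ be the group generated by the moves. Let $k$ be a possible size of generation $r$ from one ancestor. Then $ke_{w'}\in S_w$ for all $w,w'$, since the whole family may follow one path from $w$ to $w'$. Changing the offspring number of one individual in generation $r-1$ now shows that $g\Z^E\subseteq\Lambda$. It also follows that all the sets $S_w$ lie in the single coset $ke_{w'}+\Lambda$.

Put $z^\circ=z\wedge z'$. We claim that
\begin{equation}\label{eq:translate}
h(L_{z^\circ}^{t},L_{z^\circ})^2\le C|t|^2/(1+\min z^\circ)\qquad\text{for }t\in\Lambda.
\end{equation}
Express a basis of $\Lambda$ in terms of moves. Each $t\in\Lambda$ is then a sum of at most $C|t|$ moves from a fixed finite list. By the triangle inequality it suffices to treat one move $t=a-a'$, with $a,a'\in S_w$.

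For some $c>0$, each particle at $w$ may, with probability $c$, choose its contribution to $Z_r$ from $\{a,a'\}$ by a fair coin. Condition on the set of particles that do so, whose size is $K\sim\mathrm{Bin}(z^\circ(w),c)$, and on all other contributions. Then $Z_r$ is a translate of $\mathrm{Bin}(K,\frac12)\,t$. If $b_j$ are these binomial weights and $J\sim\mathrm{Bin}(K+1,\frac12)$, then
\[
\sum_j\bigl(\sqrt{b_j}-\sqrt{b_{j-1}}\bigr)^2\le\sum_j\frac{(b_j-b_{j-1})^2}{b_j+b_{j-1}}
=\frac{2\,\E[(K+1-2J)^2\mid K]}{(K+1)^2}=\frac2{K+1}.
\]
Since $\E(K+1)^{-1}\le 1/(c(z^\circ(w)+1))$, convexity gives \eqref{eq:translate}.

Now take independent $A\sim L_{z-z^\circ}$ and $A'\sim L_{z'-z^\circ}$, and put $U=d+A-A'$. Modulo $\Lambda$ we have $U\equiv d+(|z|-|z'|)ke_{w'}\equiv0$. By the branching property and convexity,
\[
h(L_z^d,L_{z'})^2\le\E\, h(L_{z^\circ}^U,L_{z^\circ})^2\le C\,\E|U|^2/(1+\min z^\circ).
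\]
The mean of $U$ is $d-(z'-z)M^r$, and its coordinates have variance at most $C|z'-z|$. This proves the first bound. For \eqref{eq:smooth}, take $d=0$ and note that $|z'-z|$ is an integer.
\end{proof}

\subsection{Bounded offspring numbers}

Call a sequence \textit{negligible} if it is $O(e^{-Kn})$ for every $K$. The second assertion below is a weak form of the local limit theorem \cite{DS}; we include its short proof.

\begin{lemma}\label{lem:bounded}
Let $\lambda$ be supported on a finite subset of $\{2,3,\ldots\}$, and let $|Z_0|=1$. For every $\eps>0$, outside an event of negligible probability,
\begin{gather}
|Z_n|\ge m^ne^{-\eps n},\qquad \bigl|Z_n-|Z_n|\rho\bigr|\le\beta^ne^{\eps n},\label{eq:good}\\
\bigl||Z_{n+r}|-m^r|Z_n|\bigr|\le m^{n/2}e^{\eps n}.\label{eq:good2}
\end{gather}
Moreover, $\max_k\P(|Z_n|=k)\le Cm^{-n}$.
\end{lemma}

\begin{proof}
The two upper bounds follow from \eqref{eq:total}, \eqref{eq:trans} and Markov's inequality with large $p$. By the Paley--Zygmund inequality, $\P(|Z_i|>m^i/2)\ge c$ for all $i$. Generation $j$ has at least $2^j$ members, so $\P(|Z_n|\le m^{n-j}/2)\le(1-c)^{2^j}$. Taking $j$ to be a small multiple of $n$ gives the lower bound.

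Let $F_n(t)=\E e^{it|Z_n|}$. Since every particle has at least two children, $|F_{n+1}|\le|F_n|^2$. The variables $m^{-j}|Z_j|$, $j\ge1$, have variances bounded below and third moments bounded above. By Taylor's formula there is $s\in(0,\pi/g)$ such that $|F_j(t)|\le1-c$ whenever $sm^{-j-1}\le|t|\le sm^{-j}$. By the definition of $g$, also $|F_1(t)|\le1-c$ for $s/m\le|t|\le\pi/g$. Fourier inversion on a coset of $g\Z$ gives
\[
\P(|Z_n|=k)\le\frac g{2\pi}\int_{-\pi/g}^{\pi/g}|F_n(t)|\,dt\le Cm^{-n}+C\sum_{j=1}^nm^{-j}(1-c)^{2^{n-j}}\le Cm^{-n}.\qedhere
\]
\end{proof}

\section{Proof of Positive Parts of Theorems~\ref{thm:main} and~\ref{thm:rates}}\label{sec:positive}

We first build approximate couplings (Subsection~\ref{sub:approx}). We then build exact couplings for $\kappa\le1$ (Subsection~\ref{sub:coal}) and bound their tails (Subsection~\ref{sub:speed}). Last, we bound $\delta_n$ (Subsection~\ref{sub:horizon}).

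\subsection{Approximate domination}\label{sub:approx}

We use the shift that underlies \cite[Example~4.1]{JR}, in the following form.

\begin{lemma}\label{lem:shift}
Let $\sigma$ be a finite measure on $\R$, let $J\ge0$, and suppose that $\sigma([t,t+J])<\eta$ for all $t$. Then some coupling of $\sigma$ with itself gives mass at most $\eta$ to $\{(t,t'):t'\le t+J\}$.
\end{lemma}

\begin{proof}
Let $q$ be the quantile function of $\sigma$ on $(0,\sigma(\R))$. Pair $q(s)$ with $q(s+\eta)$ for $0<s<\sigma(\R)-\eta$, and pair the remaining mass arbitrarily. Since $\sigma([q(s),q(s+\eta)])\ge\eta$, we have $q(s+\eta)>q(s)+J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The limits $W,W'$ of $X,Y$ have the same law. Apply Lemma~\ref{lem:shift} with $J=0$ to its restriction to $(0,\infty)$. For any $\eta>0$ we obtain a coupling in which, with probability at least $1-\eta$, either $W=W'=0$ or $W<W'$. Sample $X$ given $W$ and $Y$ given $W'$. In the first case both walks die out. In the second, $m^{-n}(Y_n-X_n)\to(W'-W)\rho$, which is positive at every site. Hence $\P(T=\infty)\le\eta$, and $\mu(A)\le\nu(A)+\eta$ for all $A\in R^*$. Let $\eta\to0$, and then exchange the roles of $\mu$ and $\nu$.
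\end{proof}

\subsection{Coalescence}\label{sub:coal}

For the rest of this section $P=P'$. Let $\tau_n$ be the total variation distance between the laws of $X_n$ and $Y_n$; it is non-increasing in $n$. The maximal coupling theorem for Markov chains \cite{Griffeath,Goldstein} provides one coupling with
\begin{equation}\label{eq:maximal}
\P(X_j\ne Y_j\text{ for some }j\ge n)=\tau_n\qquad\text{for all }n.
\end{equation}
For this coupling $\P(T>n)\le\tau_n$, so it suffices to bound $\tau_n$.

When $\kappa=1$, the discrepancy between the walks is too large to be removed by one use of \eqref{eq:smooth}. We remove it gradually, with a quantitative finite-dimensional form of null controllability with vanishing energy \cite{PZ}.

\begin{lemma}\label{lem:steer}
Let $B$ be a real $k\times k$ matrix of spectral radius at most one. There is $C$ such that, for every row vector $d$ and every $n\ge1$, some sequence $s_0=d,s_1,\ldots,s_n=0$ satisfies $\sum_{j<n}|s_{j+1}-s_jB|^2\le C|d|^2/n$.
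\end{lemma}

\begin{proof}
We may use Euclidean norms. We first show that every column vector $\psi$ satisfies
\begin{equation}\label{eq:observe}
|B^n\psi|^2\le\frac Cn\sum_{i<n}|B^i\psi|^2 .
\end{equation}
This is clear for bounded $n$. On complex polynomials $q$ of degree less than $k$, the forms $n^{-1}\sum_{i<n}|q(i/n)|^2$ converge to the positive definite form $\int_0^1|q|^2$. After rescaling, this gives $|q(n)|^2\le Cn^{-1}\sum_{i<n}|q(i)|^2$ for large $n$. In a Jordan basis, each coordinate of $B^i\psi$ either vanishes for $i\ge k$ or equals $\zeta^iq(i)$ for such a $q$, with $0<|\zeta|\le1$. As $|\zeta|^n\le|\zeta|^i$ for $i<n$, we obtain \eqref{eq:observe}.

The matrix $G=\sum_{i<n}(B^i)^{\top}B^i$ is invertible. Choose $\psi$ with $\psi^\top G=-dB^n$, and set $s_{j+1}=s_jB+(B^{n-1-j}\psi)^\top$. Then $s_n=dB^n+\psi^\top G=0$. The sum to be bounded is $\mathcal E=\psi^\top G\psi=-dB^n\psi$. By \eqref{eq:observe} it satisfies $\mathcal E\le|d|\sqrt{C\mathcal E/n}$.
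\end{proof}

\begin{lemma}\label{lem:large}
Suppose that $\kappa\le1$. Let $|z|=|z'|=N\ge1$ and $z\ge N\rho/2$, and let $Z,Z'$ start from $z,z'$. For all $n\ge1$, the total variation distance between the laws of $Z_{rn}$ and $Z'_{rn}$ is at most
\[
C\,\frac{|z'-z|}{\sqrt{Nn}}+C\sqrt{\frac{|z'-z|}N}.
\]
\end{lemma}

\begin{proof}
Put $d=z'-z\in H$ and $\ell=m^r$. We may assume $1\le|d|\le c_0N$ for a small constant $c_0$, since otherwise the claim is trivial. Apply Lemma~\ref{lem:steer} to $B=\ell^{-1/2}M^r$ on $H$, whose spectral radius is $\kappa^{r/2}$. The powers of $B$ grow at most polynomially, so $|s_j|\le C(j+1)^C|d|$. Let $d_0=d$, and for $j\ge1$ let $d_j$ be a point of the lattice $g\Z^E\cap H$ nearest to $\ell^{j/2}s_j$. Then $d_n=0$, and
\begin{equation}\label{eq:path}
|d_j|\le C|d|\,\ell^{3j/4},\qquad |d_{j+1}-d_jM^r|\le\ell^{(j+1)/2}|s_{j+1}-s_jB|+C .
\end{equation}

We compare the Markov chains $(Z_{rj})_{j\le n}$ and $(Z'_{rj}-d_j)_{j\le n}$, both of which start at $z$. Send each chain to an absorbing cemetery at the first $j$ for which it lies outside $G_j:=\{x\in\Z^E:x\ge N\ell^j\rho/4\}$. If $c_0$ is small, then $x+d_j\ge N\ell^j\rho/8$ for $x\in G_j$. By Lemma~\ref{lem:smooth}, the squared Hellinger distance between the two transition laws from $x\in G_j$ is at most
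\[
h\bigl(L_x^{d_{j+1}},L_{x+d_j}\bigr)^2\le\eps_j:=C\,\frac{|d_{j+1}-d_jM^r|^2+|d_j|}{N\ell^j}.
\]
The affinity $\sum\sqrt{\alpha\alpha'}$ of two laws equals $1-h^2/2$. Summing over one time coordinate after another, starting from the last, shows that the two killed path laws have affinity at least $\prod_j(1-\eps_j/2)_+$. By \eqref{eq:path}, their squared Hellinger distance is therefore at most
\[
\sum_{j<n}\eps_j\le C\Bigl(\frac{|d|^2}{Nn}+\frac{|d|}N\Bigr).
\]
Removing the killing increases the total variation distance by at most the probability that the first chain is killed. Since $zM^{rj}\ge N\ell^j\rho/2$, that probability is at most $C/\sqrt N\le C\sqrt{|d|/N}$ by \eqref{eq:sup}. As $d_n=0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}(c)]
Run $X$ and $Y$ on the same family tree until time $k$. Put $N=|X_k|=|Y_k|$ and $D=|X_k-Y_k|\le2N$. If $N=0$ the configurations agree, so Lemma~\ref{lem:large} gives
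\begin{equation}\label{eq:tau}
\tau_{k+rn}\le\P(X_k\not\ge N\rho/2)+C\,\E\Bigl[1\wedge\Bigl(\frac D{\sqrt{Nn}}+\sqrt{\frac DN}\Bigr);\,N>0\Bigr].
\end{equation}
Let $n\to\infty$ and then $k\to\infty$. On survival, $X_k/N$ and $Y_k/N$ both tend to $\rho$. Bounded convergence gives $\tau_n\to0$, so the coupling \eqref{eq:maximal} is exact.
\end{proof}

\subsection{Speed of coalescence}\label{sub:speed}

For the rest of this section we assume the hypotheses of Theorem~\ref{thm:rates}, and $\eps>0$ is so small that $\beta e^{2\eps}<m$. Below the threshold we need a coupling whose discrepancy is as small as the means allow, and is spread evenly over the possible population sizes.

\begin{lemma}\label{lem:wass}
If $\kappa<1$, then for each $n$ there is a coupling of $X_n$ and $Y_n$ such that $|X_n|=|Y_n|$ and
\[
\E|X_n-Y_n|\le(m\theta)^ne^{o(n)},\qquad \max_k\E\bigl[|X_n-Y_n|;\,|X_n|=k\bigr]\le\theta^ne^{o(n)}.
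\]
\end{lemma}

\begin{proof}
We work with finitely supported signed measures on $\N^E$, with convolution as multiplication, and write $\|\gamma\|=\sum_z|\gamma(z)|$. Call $\{z:|z|=k\}$ \textit{level $k$}. If $\omega$ has total mass zero on every level, put
\[
[\omega]_k:=\sup\Bigl\{\sum_{|z|=k}F(z)\omega(z):F\text{ is $1$-Lipschitz}\Bigr\},\qquad[\omega]:=\sum_k[\omega]_k .
\]
Translation invariance gives
\begin{equation}\label{eq:conv}
[\gamma\omega]_k\le\sum_{|z|\le k}|\gamma(z)|\,[\omega]_{k-|z|},\qquad[\gamma\omega]\le\|\gamma\|\,[\omega].
\end{equation}

Let $\alpha_n(w)$ be the law of $Z_n$ started from $e_w$. Put $\bar\alpha_n=\sum_w\rho(w)\alpha_n(w)$ and $\omega_n(w)=\alpha_n(w)-\bar\alpha_n$. Each $\omega_n(w)$ has mass zero on every level, and the family $\omega_n$ is \textit{centred}, meaning that $\sum_w\rho(w)\omega_n(w)=0$. Let $P$ act on families as it does on column vectors, and let $f$ be the generating polynomial of $\lambda$. Conditioning on the first generation gives $\alpha_{n+1}(w)=f((P\alpha_n)(w))$. Hence
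\begin{equation}\label{eq:rec}
\alpha_{n+1}(w)-f(\bar\alpha_n)=Q_n(w)\,(P\omega_n)(w),
\end{equation}
where
\[
Q_n(w):=\sum_{j\ge2}\lambda(j)\sum_{i=0}^{j-1}\bigl((P\alpha_n)(w)\bigr)^i\,\bar\alpha_n^{\,j-1-i}.
\]
The family $\omega_{n+1}$ is obtained from \eqref{eq:rec} by subtracting the $\rho$-average. Subsection~\ref{sub:coal} shows that $\|\omega_n(w)\|\to0$, and therefore $\|Q_n(w)-f'(\bar\alpha_n)\|\to0$. Note that $\|f'(\bar\alpha_n)\|=m$.

Fix $\vartheta>\theta$, and for centred families define
\[
\mathcal N(\omega):=\sum_{i\ge0}\vartheta^{-i}\max_w\,[(P^i\omega)(w)].
\]
Since $P^i\omega=(P-\one\rho)^i\omega$ and $P-\one\rho$ has spectral radius $\theta$, this norm is equivalent to $\max_w[\omega(w)]$. It satisfies $\mathcal N(P\omega)\le\vartheta\mathcal N(\omega)$ and $\mathcal N(\gamma\omega)\le\|\gamma\|\mathcal N(\omega)$. By \eqref{eq:conv} and \eqref{eq:rec}, $\omega_{n+1}$ differs from $f'(\bar\alpha_n)P\omega_n$ by a centred family of norm $o(1)\mathcal N(\omega_n)$. Thus
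\[
\mathcal N(\omega_{n+1})\le(m\vartheta+o(1))\,\mathcal N(\omega_n).
\]
As $\vartheta>\theta$ is arbitrary, $\max_w[\omega_n(w)]\le(m\theta)^ne^{o(n)}$.

Every product in $Q_n(w)$ has at least one factor, so Lemma~\ref{lem:bounded} shows that $Q_n(w)$ gives each level mass at most $Cm^{-n}$. Using \eqref{eq:conv} and \eqref{eq:rec} once more,
\[
\max_{w,k}\,[\omega_{n+1}(w)]_k\le Cm^{-n}\max_w\,[\omega_n(w)]\le\theta^ne^{o(n)}.
\]
To finish, apply Kantorovich--Rubinstein duality to $\alpha_n(u)-\alpha_n(v)=\omega_n(u)-\omega_n(v)$ on each level separately.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}(c)]
Let $\kappa<1$, and take the coupling of Lemma~\ref{lem:wass}. If $n$ is large and both configurations satisfy \eqref{eq:good}, then $\min(X_n\wedge Y_n)\ge cm^ne^{-\eps n}$. By \eqref{eq:smooth}, outside an event of negligible probability,
\begin{equation}\label{eq:oneshot}
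\TV(L_{X_n},L_{Y_n})\le Cm^{-n/2}e^{\eps n}|X_n-Y_n| .
\end{equation}
Since $\tau_{n+r}\le\E\TV(L_{X_n},L_{Y_n})$ and $\eps$ is arbitrary, $\tau_n\le(\sqrt m\,\theta)^ne^{o(n)}$.

Let $\kappa=1$, and use \eqref{eq:tau} with $k=\lceil4\log_mn\rceil$. By \eqref{eq:good}, with probability $1-O(1/n)$ we have $N\ge m^ke^{-\eps k}$, $D\le2m^{k/2}e^{\eps k}$ and $X_k\ge N\rho/2$. Thus
\[
\tau_{k+rn}\le Ce^{2\eps k}\bigl(n^{-1/2}+m^{-k/4}\bigr).
\]
Since $\eps$ is arbitrary and $\tau_n$ is non-increasing, $\tau_n\le n^{-1/2+o(1)}$. In both cases the coupling \eqref{eq:maximal} has the required tail.
\end{proof}

\subsection{Domination at a fixed horizon}\label{sub:horizon}

We now gain a further factor over $\tau_n$ by applying the shift only to the mass that has failed to coalesce.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}(a)]
Let $\Delta_n$ be the law of $X_n$ minus the law of $Y_n$, and put $J_n=2\beta^ne^{\eps n}/\min\rho$. We claim that, for large $n$,
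\begin{equation}\label{eq:window}
\sum_{|z|\in I}|\Delta_n(z)|<\theta^ne^{3\eps n}\qquad\text{for every closed interval $I$ of length }J_n .
\end{equation}
If $\kappa\ge1$, then $\beta=m\theta$, and Lemma~\ref{lem:bounded} bounds the sum by $CJ_nm^{-n}$. This proves the claim in that case.

If $\kappa<1$, we prove the claim at time $n+r$. Take the coupling of Lemma~\ref{lem:wass}, so that $\Delta_{n+r}=\E[L_{X_n}-L_{Y_n}]$. Given $I$ of length $J_{n+r}$, let $I'$ be the set of integers $k$ for which $m^rk$ is within $m^{n/2}e^{\eps n}$ of $I$. It has at most $Cm^{n/2}e^{\eps n}$ elements. By \eqref{eq:good2}, the event $|X_n|=|Y_n|\notin I'$ contributes a negligible amount, uniformly in $I$. By \eqref{eq:oneshot}, the remaining contribution is, up to a negligible term, at most
\[
Cm^{-n/2}e^{\eps n}\sum_{k\in I'}\E\bigl[|X_n-Y_n|;\,|X_n|=k\bigr]\le\theta^ne^{2\eps n+o(n)}.
\]
This proves \eqref{eq:window}.

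Now couple $X_n$ and $Y_n$ afresh, placing the common part of their laws on the diagonal. The remaining parts $\Delta_n^+$ and $\Delta_n^-$ have the same image $\sigma$ under $z\mapsto|z|$. Couple their sizes by Lemma~\ref{lem:shift}, with $J=J_n$ and $\eta=\theta^ne^{3\eps n}$, and then sample the configurations given their sizes. If $|Y_n|>|X_n|+J_n$ and both configurations satisfy \eqref{eq:good}, then
\[
Y_n(w)-X_n(w)\ge J_n\rho(w)-2\beta^ne^{\eps n}\ge0\qquad\text{for all }w\in E.
\]
Hence $\P(X_n\not\le Y_n)\le2\theta^ne^{3\eps n}$ for large $n$.

To extend this coupling to paths, sample each past given its endpoint. If $X_n\le Y_n$, let the future of $Y$ be the future of $X$ plus an independent walk started from $Y_n-X_n$. Otherwise continue the walks independently. This gives $\delta_n\le2\theta^ne^{3\eps n}$ for large $n$, and $\eps$ is arbitrary.
\end{proof}

\section{Proof of Negative Parts of Theorems~\ref{thm:main} and~\ref{thm:rates}}\label{sec:negative}

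In this section $(X,Y)$ is an arbitrary coupling of $\mu_{P,u}$ and $\mu_{P',v}$. It need not be Markovian or adapted in any sense. All the obstructions come from one inequality.

\subsection{The surplus inequality}

\begin{lemma}\label{lem:surplus}
For admissible $p$ and all $n$,
\[
\E\bigl[|Y_n-X_n|;\,T\le n\bigr]\le Cm^n\,\P(T=\infty)^{1-1/p}+Cm^{n/2}\,\P(T>n)^{1-1/p}.
\]
\end{lemma}

\begin{proof}
Put $G=W'-W$, and write $|Y_n|-|X_n|=m^nG+G_n$. Both $G$ and $G_n$ have mean zero. By \eqref{eq:total}, $\|G\|_p\le C$ and $\|G_n\|_p\le Cm^{n/2}$. On $\{T\le n\}$ we have $|Y_n-X_n|=|Y_n|-|X_n|$, and on $\{T<\infty\}$ we have $G\ge0$. Therefore
\begin{align*}
\E\bigl[|Y_n-X_n|;\,T\le n\bigr]&\le m^n\E[G;\,T<\infty]+\E[G_n;\,T\le n]\\
&=-m^n\E[G;\,T=\infty]-\E[G_n;\,T>n].
\end{align*}
Apply H\"older's inequality to each term.
\end{proof}

\subsection{Lower bounds on the domination time}

Let $P=P'$ and $\theta>0$. Suppose that $u,v$ are separated by $\phi$, with $P\phi=\zeta\phi$. Then
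\[
\E[(Y_n-X_n)\phi]=(m\zeta)^n(\phi(v)-\phi(u)).
\]
Bound the contribution of $\{T\le n\}$ by Lemma~\ref{lem:surplus}, and that of $\{T>n\}$ by H\"older's inequality and \eqref{eq:eigen}. The definition of $a_n$ gives $m^{n/2}\le(m\theta)^n/a_n$. Dividing by $(m\theta)^n$, we obtain
\begin{equation}\label{eq:master}
\frac{\P(T=\infty)^{1-1/p}}{\theta^n}+\frac{\P(T>n)^{1-1/p}}{a_n}\ge c
\end{equation}
for every coupling, every $n$ and every admissible $p$.

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}(c)]
If $\kappa>1$, then $\inf_na_n>0$. Choose separated sites. For an exact coupling, \eqref{eq:master} with $p=2$ would keep $\P(T>n)$ bounded away from zero, which contradicts $\P(T=\infty)=0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rates}]
Every $p\ge2$ is now admissible. We have $a_n\ge c\theta^n$, because $\sum_{i\le n}\kappa^{-i}\le\theta^{-2n}\sum_im^{-i}$. Since $\P(T=\infty)\le\P(T>n)$, inequality \eqref{eq:master} gives $\delta_n\ge c\,\theta^{np/(p-1)}$. Letting $p\to\infty$ completes the proof of (a).

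For (b), choose $p$ so large that $b^{1-1/p}<\theta$ and $p/(p-1)\le1+\eta$. If $\P(T=\infty)\le b^n$ and $n$ is large, the first term of \eqref{eq:master} is at most $c/2$. As $a_n\le1$, the second term then gives $\P(T>n)\ge c\,a_n^{1+\eta}$, with a smaller constant.
\end{proof}

\subsection{Rigidity of exact couplings}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Eventual equality implies eventual domination, so only one direction needs proof. Suppose that $T<\infty$ almost surely. Then $W\le W'$, and hence $W=W'$ almost surely because the means agree. Lemma~\ref{lem:surplus} with $p=2$ shows that
\begin{equation}\label{eq:close}
m^{-n/2}|Y_n-X_n|\to0\qquad\text{in probability.}
\end{equation}

First we prove that $P=P'$. Otherwise, choose a real column vector $\psi$ with $\chi:=m(P'-P)\psi\ne0$, and define
\begin{align*}
U_n&=m^{-n/2}X_n\chi,& V_n&=m^{-n/2}(X_{n+1}-mX_nP)\psi,\\
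U'_n&=m^{-n/2}Y_n\chi,& V'_n&=m^{-n/2}(Y_{n+1}-mY_nP')\psi.
\end{align*}
By \eqref{eq:close}, both $U_n-U'_n$ and $V_n-V'_n-U'_n$ tend to zero in probability. The variables $V_n,V'_n$ are bounded in $L^2$, and $\E[V_n\mid X_n]=\E[V'_n\mid Y_n]=0$. These facts concern only the marginals, so they hold under every coupling. Thus $\Gamma_n:=(V_n-V'_n)\arctan U'_n$ is bounded in $L^2$ and satisfies
\[
\E\Gamma_n=\E\bigl[V_n(\arctan U'_n-\arctan U_n)\bigr]\to0 .
\]
Also, $\Gamma_n-U'_n\arctan U'_n\to0$ in probability, and $U'_n\arctan U'_n\ge0$. By uniform integrability, the negative part of $\Gamma_n$ tends to zero in $L^1$. Hence so does $\Gamma_n$, and it follows that $U'_n\to0$ in probability.

This is incompatible with Lemma~\ref{lem:smooth}, which in this paragraph we apply to the kernel $P'$. For large $n$, the event $\min Y_n\ge cm^n$ has probability at least $c$. Choose $w$ with $\chi(w)\ne0$, and put $d=g\lfloor c_1m^{n/2}\rfloor e_w$. If $c_1>0$ is small, then $\TV(L_{Y_n}^d,L_{Y_n})\le1/2$ on that event. The slab $\{z:|z\chi|<|d\chi|/2\}$ is disjoint from its translate by $d$, so its $L_{Y_n}$-measure is then at most $3/4$. Consequently $\P(|U'_{n+r}|\ge c_2)\ge c/4$ for some $c_2>0$ and all large $n$. This contradiction shows that $P=P'$.

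It remains to produce a coupling with eventual equality. On $\{W=0\}$ both walks die out. On $\{W>0\}$ we have $m^{-n}\min(X_n\wedge Y_n)\to W\min\rho>0$. Since $|X_n|\equiv|Y_n|\pmod g$, it follows from \eqref{eq:smooth} and \eqref{eq:close} that $\TV(L_{X_n},L_{Y_n})\to0$ in probability. Therefore
\[
\tau_{n+r}\le\E\TV(L_{X_n},L_{Y_n})\to0,
\]
and under the coupling \eqref{eq:maximal} the paths are eventually equal almost surely.
\end{proof}

\end{document}
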